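# On Learning Monotone DNF without the Fourier Transform

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of Servedio's theorem that monotone $2^{O(\sqrt{\log n})}$-term DNF are learnable in polynomial time from random examples under any constant-bounded product distribution. The proof recovers his running time bound for every number of terms, every accuracy and every product distribution, and it also recovers Feldman's later improvement. The algorithm finds the variables that are correlated with the label, and outputs the OR of all short conjunctions of them that rarely accept a negative example. The only outside result used is Hoeffding's inequality.

## 1 Introduction

A *monotone DNF* is an OR of *terms*, each of which is an AND of unnegated variables. Whether DNF formulas can be learned efficiently from random examples was asked by Valiant [12], and the question is open even for monotone formulas under the uniform distribution. The fastest known algorithms for that case rest on Fourier analysis. This paper shows that listing short terms and discarding the bad ones is just as fast, and that a union bound proves it correct.

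### 1.1 Previous Work

Let $n$ be the number of variables, $t$ the number of terms, $\epsilon$ the allowed error and $\delta$ the allowed failure probability. Valiant's elimination method [12] learns DNF with short terms by listing all short terms and removing those which accept a negative example. Verbeurgt [13] observed that long terms are negligible under the uniform distribution, and so learned DNF in time $n^{O(\log(t/\epsilon))}$ by searching among the short ones. For monotone DNF, polynomial time was achieved for $t=O(\log n)$ by Sakai and Maruoka [10]. Bshouty and Tamon [1] reached nearly $\log^2 n$ terms at constant $\epsilon$.

Servedio [11] raised this to $2^{O(\sqrt{\log n})}$ terms. Consider a product distribution in which each bit takes each value with probability at least $1/\beta$. His main theorem ([11], Theorem 18) says that $t$-term monotone DNF can be learned in time polynomial in

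$$n,\qquad \Big(\beta t\log\frac{tn}{\epsilon}\Big)^{\beta^2\log\frac t\epsilon\,\log\frac1\epsilon},\qquad \log\frac1\delta. \tag{1}$$

For the uniform distribution ([11], Theorem 4) the bound is the same with $\beta$ omitted. His algorithm finds the influential variables and runs the low-degree algorithm of Linial *et al.* [8] on them. The proof needs Mansour's Fourier tail bound [9], which rests on Håstad's switching lemma [5]. For product distributions it needs biased versions of both, together with the analysis by Furst *et al.* [4] of an estimated Fourier basis.

The closest earlier work, and the simplest earlier proof we know, is due to Feldman [2]. For constant $\beta$ he obtains time polynomial in $n$ and $(t\log(t/\epsilon))^{\log(t/\epsilon)}$. He also estimates low-degree Fourier coefficients on the influential variables, but he replaces the switching lemma with two other ingredients. One is a structural theorem, extending work of Kalai *et al.* [7], that a bounded function is close to a DNF if their low-degree coefficients nearly agree. The other is an iterative procedure, analyzed with a potential function, which constructs such a bounded function.

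### 1.2 Our Results

We show that $t$-term monotone DNF can be learned under any product distribution in time

$$n\log(2n/\delta)\cdot(\beta t)^{O(\beta\log(2t/\epsilon))}.$$

This implies the bounds of both Servedio and Feldman. We use a different algorithm from theirs, and its hypothesis is itself a monotone DNF. The proof has no Fourier expansion, no switching lemma and no iterative construction, and a single argument covers all product distributions. We do not treat the separate results of [11] on constant-depth circuits.

Let $S$ be the set of variables whose covariance with the label exceeds roughly $\tau$. Call a conjunction of at most $w\approx\beta\ln(t/\epsilon)$ variables of $S$ a *candidate*. The proof compares two rates as $\tau\to0$, with $\beta$, $t$ and $w$ held fixed.

1. Deleting the variables outside $S$ from a short term of the target gives a candidate whose probability of a false positive is $O(\tau)$.
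2. The number of candidates grows only polylogarithmically in $1/\tau$, and so is $O(\tau^{-1/2})$.

We can therefore afford to keep *every* candidate whose probability of a false positive is $O(\tau)$. The kept candidates cover all short terms of the target, and their false positives add up to $O(\sqrt\tau)$.

Discarding long terms is Verbeurgt's idea, and keeping every short term that passes a test is Valiant's. Restricting to the influential variables, and bounding their number by discarding long terms, is Servedio's idea, building on [1]. Feldman already used a threshold independent of $n$. What we add is the deletion step and the comparison of the two rates, which together replace the Fourier analysis.

Section 2 fixes notation, and Section 3 contains the algorithm and the whole proof.

## 2 Preliminaries

Boolean functions take values in $\{0,1\}$, and $\log$ is to base 2. We identify a set $T\subseteq[n]=\{1,\dots,n\}$ with the term $T(x)=\prod_{i\in T}x_i$, whose *length* is $|T|$. The empty term is the constant 1, and the empty OR is the constant 0.

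We estimate probabilities with the following bound [6].

**Theorem 1 (Hoeffding)** *The frequency of an event in $m$ independent trials differs from its probability by more than $\gamma$ with probability at most $2e^{-2m\gamma^2}$.*

### 2.1 The Learning Model

Throughout, $x\in\{0,1\}^n$ is drawn from a product distribution $\mathcal D$. Its bits are independent, and $\mu_i=\Pr[x_i=1]$ lies in $[1/\beta,\,1-1/\beta]$ for every $i$. Thus $\beta\ge2$, and $\beta=2$ gives the uniform distribution. We call $\mathcal D$ *constant-bounded* if $\beta=O(1)$.

The target $f$ is a monotone DNF with at most $t$ terms, where $t\ge1$. The learner is given $t$, $\beta$ and $\epsilon,\delta\in(0,1)$, but not the $\mu_i$. (The algorithm of [11] also sets its parameters from these four numbers.) It receives independent examples $\langle x,f(x)\rangle$. It *learns* $f$ if, with probability at least $1-\delta$, it outputs a hypothesis $h$ with $\Pr[h(x)\ne f(x)]\le\epsilon$.

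### 2.2 Long Terms

A term of length greater than $\ell$ is satisfied with probability at most $(1-1/\beta)^\ell\le e^{-\ell/\beta}$. Hence, as in [13], for every real $\ell\ge0$,

$$\Pr[x\text{ satisfies some term of }f\text{ of length}>\ell]\le te^{-\ell/\beta}. \tag{2}$$

## 3 Learning under Product Distributions

### 3.1 Identifying Relevant Variables

The algorithm measures the covariance of a variable with the label, and the probability that a term gives a false positive:

$$c_i=E[x_if(x)]-E[x_i]\,E[f(x)],\qquad q(T)=\Pr[T(x)=1\text{ and }f(x)=0].$$

The first lemma says that a variable which occurs only in unlikely terms has small covariance, and that a variable of small covariance is cheap to delete from any term.

**Lemma 2** *For every $i\in[n]$ and $T\subseteq[n]$:*

*(a) $c_i\le\Pr[x\text{ satisfies some term of }f\text{ containing }i]$;*

*(b) $q(T)\le\beta\,\big(q(T\cup\{i\})+c_i\big)$.*

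**Proof:** Let $x'$ be $x$ with its $i$-th bit set to 1. Since the bits are independent, $x'$ is distributed as $x$ conditioned on $x_i=1$. Let $P$ be the event that $f(x)=0$ and $f(x')=1$. Since $f$ is monotone, $f(x')-f(x)$ is the indicator of $P$, so

$$c_i=\mu_iE[f(x')]-\mu_iE[f(x)]=\mu_i\Pr[P].$$

(a) If $P$ occurs, then $x'$ satisfies a term of $f$ containing $i$. Therefore

$$c_i\le\mu_i\Pr[x'\text{ satisfies such a term}]=\Pr[x_i=1\text{ and }x\text{ satisfies such a term}].$$

(b) If $T(x)=1$ and $f(x)=0$, then either $P$ occurs, or else $T(x')=1$ and $f(x')=0$. These two events have probabilities $c_i/\mu_i$ and $q(T\cup\{i\})/\mu_i$ respectively, and $1/\mu_i\le\beta$. ■

The two rates of Section 1.2 now follow.

**Lemma 3** *Let $w\ge1$ be an integer, let $0<\tau<1$, and let $S\subseteq[n]$ be such that*

$$c_i>\tau\ \text{ for all }i\in S,\qquad c_i\le3\tau\ \text{ for all }i\notin S. \tag{3}$$

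*(a) The number $N$ of subsets of $S$ of size at most $w$ is at most $(2\beta t)^w\sqrt{t/\tau}$.*

*(b) Every term $T$ of $f$ of length at most $w$ has $q(T\cap S)\le6\beta^w\tau$.*

**Proof:** (a) Let $\ell=\beta\ln(t/\tau)$. If $i$ lies in no term of $f$ of length at most $\ell$, then Lemma 2(a) and inequality (2) give $c_i\le\tau$, so $i\notin S$. Thus $|S|\le t\ell$. With $\lambda=1/(2\beta t)<1$, the binomial theorem gives

$$N\lambda^w\le\sum_{A\subseteq S}\lambda^{|A|}=(1+\lambda)^{|S|}\le e^{\lambda t\ell}=\sqrt{t/\tau}.$$

(b) Since $T$ is a term of $f$, we have $q(T)=0$. Delete the elements of $T\setminus S$ one at a time. By Lemma 2(b), each deletion changes the current value $q$ to at most $\beta(q+3\tau)$. There are at most $w$ deletions and $\beta\ge2$, so

$$q(T\cap S)\le3\tau(\beta+\beta^2+\dots+\beta^w)\le6\beta^w\tau.\qquad■$$

### 3.2 The Learning Algorithm

Set

$$w=\Big\lceil\beta\ln\frac{2t}{\epsilon}\Big\rceil,\qquad K=(2\beta^2t)^w,\qquad \tau=\frac1t\Big(\frac{\epsilon}{36K}\Big)^2,\qquad \eta=6\beta^w\tau.$$

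The algorithm `KeepTerms` has three steps.

1. Estimate every $c_i$ to within $\tau$. Let $S$ be the set of $i$ whose estimate exceeds $2\tau$.
2. List the *candidates*, that is, the sets $T\subseteq S$ with $|T|\le w$. For each one estimate $q(T)$ to within $\eta$, and *keep* $T$ if the estimate is at most $2\eta$.
3. Output the OR $h$ of the kept candidates.

Steps 1 and 2 each draw a fresh sample of $m=\lceil5\tau^{-2}\ln((6n+2/\tau)/\delta)\rceil$ examples. They form their estimates by replacing the expectations and probabilities in the definitions of $c_i$ and $q(T)$ with sample frequencies. So that the time bound holds on every run, the algorithm gives up if the list in Step 2 grows beyond $1/\tau$ candidates.

### 3.3 Learning Monotone $2^{O(\sqrt{\log n})}$-term DNF

**The estimates.** Step 1 computes $2n+1$ frequencies. Step 2 computes at most $1/\tau$, for events which are fixed before its sample is drawn. By Theorem 1 and a union bound, with probability at least $1-\delta$ every frequency is within $\tau/3$ of its true value. Assume that this happens. Each $q(T)$ is then estimated to within $\eta$. Each $c_i$ is estimated to within $\tau$, because the three expectations defining it and their estimates lie in $[0,1]$. In particular $S$ satisfies (3).

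By Lemma 3(a), the number $N$ of candidates satisfies

$$3\eta N\le18\beta^w\tau\,(2\beta t)^w\sqrt{t/\tau}=18K\sqrt{t\tau}=\epsilon/2. \tag{4}$$

Since $\eta\ge\tau$, this gives $N\le1/\tau$, so the algorithm does not give up.

**False positives.** Every kept candidate $T$ has $q(T)\le3\eta$. By a union bound and (4),

$$\Pr[h(x)=1\text{ and }f(x)=0]\le3\eta N\le\epsilon/2.$$

**False negatives.** Let $T$ be a term of $f$ of length at most $w$. Then $T\cap S$ is a candidate, and $q(T\cap S)\le\eta$ by Lemma 3(b), so it is kept. Every $x$ satisfying $T$ also satisfies $T\cap S$, and is therefore accepted by $h$. Thus $h$ can reject a positive example only if that example satisfies a term of $f$ of length greater than $w$. By (2),

$$\Pr[h(x)=0\text{ and }f(x)=1]\le te^{-w/\beta}\le\epsilon/2.$$

**Running time.** Since $2t/\epsilon\le e^w\le K$, we have $1/\tau=O(K^4)$ and $m=K^{O(1)}\log(2n/\delta)$. The algorithm performs $O(m(n+w/\tau))$ arithmetic operations, and $K\le(\beta t)^{3w}$. This establishes the main theorem.

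**Theorem 4** *For every product distribution with parameter $\beta$ and all $\epsilon,\delta\in(0,1)$, algorithm* `KeepTerms` *learns $t$-term monotone DNF from random examples in time*

$$n\log(2n/\delta)\cdot(\beta t)^{O(\beta\log(2t/\epsilon))},$$

*where the implied constant is absolute.*

This is polynomial in the quantities (1). Indeed, for $\epsilon\le3/4$ and $n\ge3$ we have

$$\log(1/\epsilon)\ge2/5,\qquad \log(2t/\epsilon)\le4\log(t/\epsilon),\qquad \log(tn/\epsilon)\ge2.$$

So our exponent is at most a constant times the exponent in (1), and our base is at most the base in (1). For the uniform distribution our base $2t$ is at most $t\log(tn/\epsilon)$, so the same holds with $\beta$ omitted. Smaller $n$ is handled by adding dummy variables. For $\epsilon>3/4$ it suffices to output the majority label of $O(\log(2/\delta))$ examples. Hence the learning guarantees of Theorems 4 and 18 of [11] follow in full.

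For constant $\beta$, Theorem 4 gives Feldman's bound with the base $t\log(t/\epsilon)$ replaced by $2t$. We obtain the following, which is due to Servedio [11] for constant $\epsilon$ and follows from [2] for the stated range.

**Corollary 5** *If $t$ and $1/\epsilon$ are at most $2^{O(\sqrt{\log n})}$, then under any constant-bounded product distribution* `KeepTerms` *learns $t$-term monotone DNF in time $\mathrm{poly}(n,\log(1/\delta))$.*

## 4 Open Questions

Servedio [11] asked whether $2^{(\log n)^{1-\alpha}}$ terms can be handled in polynomial time for every $\alpha>0$, and our argument does not settle this. Since `KeepTerms` only estimates probabilities, it is a statistical query algorithm. A recent preprint of Foroughmand-Araabi and Goliaei [3] shows that such algorithms need superpolynomial time for some $t=n^{o(1)}$, even under the uniform distribution with $\epsilon=1/100$. At what number of terms do they stop being efficient?

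It would also be interesting to know whether the results of [11] on constant-depth circuits computing monotone functions can be proved without a switching lemma.

## References

[1] N. Bshouty and C. Tamon. On the Fourier spectrum of monotone functions, *J. ACM* **43**(4) (1996), 747-770.

[2] V. Feldman. Learning DNF expressions from Fourier spectrum, *in* "Proc. 25th Ann. Conf. on Learning Theory" (2012). arXiv:1203.0594.

[3] M.-H. Foroughmand-Araabi and S. Goliaei. Non-evolvability of monotone DNF under the uniform distribution, arXiv:2611.39749 (2026).

[4] M. Furst, J. Jackson, and S. Smith. Improved learning of $AC^0$ functions, *in* "Proc. Fourth Ann. Workshop on Comp. Learning Theory" (1991), 317-325.

[5] J. Håstad. *Computational Limitations for Small Depth Circuits.* Ph.D. thesis, MIT, 1986.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58** (1963), 13-30.

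[7] A. Kalai, A. Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis, *in* "Proc. 50th Ann. Symp. on Found. of Comp. Sci." (2009), 395-404.

[8] N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform and learnability, *J. ACM* **40**(3) (1993), 607-620.

[9] Y. Mansour. An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution, *J. Comput. Syst. Sci.* **50** (1995), 543-550.

[10] Y. Sakai and A. Maruoka. Learning monotone log-term DNF formulas under the uniform distribution, *Theory Comput. Systems* **33** (2000), 17-33.

[11] R. Servedio. On learning monotone DNF under product distributions, *Information and Computation* **193** (2004), 57-74. Theorem numbers refer to the manuscript of December 4, 2003.

[12] L. G. Valiant. A theory of the learnable, *Comm. ACM* **27**(11) (1984), 1134-1142.

[13] K. Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time, *in* "Proc. Third Ann. Workshop on Comp. Learning Theory" (1990), 314-326.
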